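\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bw}{\mathbf{w}}

\title{A short proof of the VC dimension bounds for\\
deep group convolutional neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sepliarskaia, Langer and Schmidt-Hieber bounded the Vapnik--Chervonenkis (VC)
dimension of ReLU group convolutional neural networks (GCNNs) from above and
below, in terms of depth, number of weights and resolution. We give short,
self-contained proofs of both bounds that use only calculus and linear algebra.
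In the upper bound, one determinant and a count of monomials take the place of
Warren's theorem and the algebraic geometry behind it. The lower bound follows
from constant inputs and from a network with a single unit.
\end{abstract}

\section{Introduction}

Convolutional neural networks build translation symmetry into their
architecture by sharing weights between positions. GCNNs \citep{cohen} do the
same for other groups. It is natural to ask how weight sharing affects the
number of examples needed for learning, and for classification this number is
governed by the VC dimension.

\citet{petersen} showed that one convolutional unit on a group with $r$
elements can already have VC dimension of order $\log r$. \citet{source} treated
arbitrary depth. Their main results are an explicit upper bound for every
architecture and a lower bound that nearly matches it for small depth. These are
Theorems 3.3 and 3.5 of the arXiv version of October 2024, to which all our
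references to that paper apply. We prove both.

Their upper bound adapts the proof for deep feedforward neural networks (DNNs)
of \citet{bmm,bhlm}, which fixes the states of the ReLUs one layer at a time.
The hard step is quoted: it is the bound of \citet{warren} on the number of sign
patterns of polynomials. The standard proof of that bound puts the zero sets in
general position, compares the number of cells with the numbers of connected
components of their intersections, and estimates the latter through B\'ezout's
theorem \citep[Chapters 7 and 8]{anthony}. The outcome is an implicit inequality
for the VC dimension, solved with the weighted AM--GM inequality, a case
distinction and another quoted lemma. Their lower bound is assembled from
approximate indicator networks in three lemmas and two corollaries, and it
invokes both the upper and the lower bound of \citet{bhlm}.

We keep the layer-by-layer conditioning and replace the rest. Sign patterns are
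counted directly, by assigning linearly independent functions to them. This
takes about half a page and involves neither connected components nor
B\'ezout's theorem. We use the count in a form whose logarithm is linear in the
sample size, so there is no implicit inequality to solve. The lower bound
reduces to two identities and needs no estimate for DNNs. No result from the
cited papers is assumed.

The ingredients of the count have a history. Marking the regions of an
arrangement by critical points of a sum of logarithms appears in
\citet{varchenko95} and \citet{chks}. The closest argument we know is Corollary 8
of \citet{bsw}, where the critical points are counted by a theorem of
\citet{chks} from complex algebraic geometry. Our determinant is the classical
multivariate Bezoutian (see \citealp{bcrs}). For hyperplanes,
\citet{varchenko04} attaches orthogonal vectors to distinct nondegenerate
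critical points. Bounding a number of patterns by the dimension of a function
space is the method of \citet{rbg} for zero patterns. We are not aware of an
earlier proof that combines these ideas to count sign patterns.

\section{GCNNs}

\subsection{Group theoretic concepts}

Let $G$ be a group and let $G^r=\{g_1,\dots,g_r\}$ be a subset with $r\ge1$
elements. The number $r$ is called the resolution. The $G$-correlation of a
kernel $K:G\to\R$ with a signal $f:G^r\to\R$ is
\[
(K*f)(g):=\sum_{j=1}^r K(g^{-1}g_j)f(g_j),\qquad g\in G^r.
\]
We write $\delta$ for the indicator function of the identity element, so that
$\delta*f=f$. The letter $e$ always denotes Euler's number.

\subsection{GCNN architecture}

Fix positive integers $k,L,m_0,\dots,m_L$ and basis kernels $K_1,\dots,K_k$, and
let $\sigma(x)=\max\{x,0\}$. An input is a function $f:G^r\to\R^{m_0}$, with
channels $h_{0,1},\dots,h_{0,m_0}$. For $\ell=1,\dots,L$ and $j=1,\dots,m_\ell$,
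unit $j$ of layer $\ell$ computes
\begin{equation}\label{unit}
h_{\ell,j}=\sigma(z_{\ell,j}),\qquad
z_{\ell,j}=\sum_{i=1}^{m_{\ell-1}}\sum_{s=1}^k
w^{(\ell)}_{ijs}\,(K_s*h_{\ell-1,i})-b^{(\ell)}_j .
\end{equation}
With $\bw$ the vector of all weights and biases, the network returns
\[
h_\bw(f):=\sum_{j=1}^{m_L}\sum_{g\in G^r}h_{L,j}(g).
\]
The functions $h_\bw$ form the class $\cH(k,m_0,\dots,m_L,r)$. We put
\[
W_\ell:=\sum_{j=1}^{\ell}m_j(km_{j-1}+1),\qquad
V:=\sum_{\ell=1}^L W_\ell,\qquad
U:=\sum_{\ell=1}^L m_\ell .
\]
Thus $W_\ell$ counts the parameters of the first $\ell$ layers, and $U$ counts
the units.

The family $\cH_{W,L,r}$ consists of all such classes with resolution $r$, at
most $L$ layers and at most $W$ parameters. As in \citet{source}, the numbers
$k,m_0,m_1,\dots$ and the basis may be chosen freely. Our upper bound holds for
every basis. Our lower bound, like theirs, uses $k=1$ and $K_1=\delta$.

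\subsection{Comparison of GCNNs and deep feedforward neural networks}

A DNN is a fully connected layered network with units
$\mathbf z\mapsto\sigma(\mathbf v^\top\mathbf z-b)$ and one unit in its last
layer. We denote by $\cF_{W,L}$ the family of DNN classes with at most $L$ layers
and at most $W$ parameters. If $k=1$, $K_1=\delta$ and $m_L=1$, then
\eqref{unit} runs the DNN $\tilde h_\bw$ with the same widths and parameters
separately at each group element. Hence
\begin{equation}\label{pointwise}
h_\bw(f)=\sum_{g\in G^r}\tilde h_\bw\big(f(g)\big),
\end{equation}
as observed in Lemma 5.1 of \citet{source}.

\section{VC dimension of GCNNs}

Let $\sign(x)=1$ for $x>0$ and $\sign(x)=-1$ for $x\le0$.

\begin{definition}[Shattering, VC dimension]
A class $\cH$ of real-valued functions shatters the inputs $f_1,\dots,f_m$ if
every vector in $\{-1,1\}^m$ equals $(\sign(h(f_i)-b))_{i\le m}$ for some
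$h\in\cH$ and $b\in\R$. The supremum of the possible $m$ is $\VC(\cH)$. For a
family of classes, $\VC$ is the supremum over its members.
\end{definition}

\begin{theorem}[Upper bound]\label{upper}
For every class $\cH=\cH(k,m_0,\dots,m_L,r)$,
\[
\VC(\cH)\le\tfrac43\,V\log_2\big(6^5L^2rU\big)\le4V\log_2(20\,rU).
\]
In particular, since $20<8e$,
\begin{equation}\label{stated}
\VC(\cH)\le L+1+4\Big(\sum_{\ell=1}^LW_\ell\Big)
\log_2\Big(8er\sum_{\ell=1}^Lm_\ell\Big).
\end{equation}
\end{theorem}

Inequality \eqref{stated} is Theorem 3.3 of \citet{source}. The calculation in
their supplement ends with the larger sum $\sum_\ell\ell m_\ell$ inside the
logarithm; we obtain the form that they state. Since $V\le LW$ and $U\le W$ for
every member of $\cH_{W,L,r}$, we also get
\[
\VC(\cH_{W,L,r})\le4LW\log_2(20\,rW).
\]

\begin{theorem}[Lower bound]\label{lower}
For all integers $W>3$, $L\ge1$ and $r\ge1$,
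\[
\VC(\cH_{W,L,r})\ge\max\Big\{\VC(\cF_{W,L}),\ \tfrac18W\log_2r\Big\}.
\]
\end{theorem}

This gives their Theorem 3.5 with the constant $c=1/8$. We need neither the
hypothesis $L>3$ of that theorem nor the condition $L\le W^{0.99}$ used in its
proof.

\section{Proof outline for Theorem~\ref{upper}}

This section and the next state the lemmas and explain the ideas. Complete
proofs are in Appendix~\ref{supp}.

Once we know which ReLUs are active before layer $\ell$, the values
$z_{\ell,j}(g)$ are polynomials in the parameters. Their signs determine which
ReLUs are active in layer $\ell$, so we have to count sign patterns.

\begin{lemma}\label{patterns}
Let $M,n,d\ge1$, and let $p_1,\dots,p_M$ be real polynomials of degree at most
$d$ in $n$ variables. The number $N$ of distinct vectors
$(\sign p_i(x))_{i\le M}$, $x\in\R^n$, satisfies
\[
N\le\binom{M+n}{n}\binom{nd}{n}\le e^{M/t}\big(ed(1+t)\big)^n
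\qquad\text{for every }t>0.
\]
\end{lemma}

The idea is that every pattern contributes a solution $y$ of one equation
$F(y)=a$, where $F(x)=x-\sum_i\nabla p_i(x)/p_i(x)$. Factor
$F(x)-F(y)=B_y(x)(x-y)$ with a matrix $B_y$. For generic $a$, the function
$\det B_y$ vanishes at all solutions except $y$, so these determinants are
linearly independent. Each term of an $n\times n$ determinant contains at most
$n$ of the $M$ denominators, which makes their span small.

The constant in the lemma is slightly worse than Warren's, but this is harmless.
We apply the lemma once for each layer and once for the output. For $m$
shattered inputs, we choose the values of $t$ so that the factors $e^{M/t}$
multiply to less than $2^{m/4}$. The other factors do not depend on $m$, and
taking logarithms gives the theorem.

\section{Proof outline for Theorem~\ref{lower}}

The two terms of the maximum are treated separately. For the first, we evaluate
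\eqref{pointwise} on constant inputs.

\begin{lemma}\label{constant}
For all $W,L,r$, we have $\VC(\cH_{W,L,r})\ge\VC(\cF_{W,L})$.
\end{lemma}

For the second, one unit is enough.

\begin{lemma}\label{single}
With $K_1=\delta$, we have
$\VC\big(\cH(1,2q,1,r)\big)\ge q\lfloor\log_2r\rfloor$ for every integer $q\ge1$.
\end{lemma}

On a decreasing signal, a ReLU followed by pooling computes a partial sum whose
length is set by the parameters. We store differences of binary digits in the
signal, so that this sum telescopes and reveals one digit.

That one unit can reach order $\log r$ is due to \citet{petersen}, by a
different construction. Letting group elements index the labelings is taken from
Lemma 5.4 of \citet{source}. Selecting weights through separate input
coordinates is taken from \citet{bmm,bhlm}.

\section{Conclusion}

Both VC dimension bounds of \citet{source} follow from short elementary
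arguments. Taking $r=k=1$ and $K_1=\delta$ also gives such a proof of the
$O(WL\log W)$ bound for fully connected ReLU networks. The term $W\log r$ is
attained already at depth one. The factor $L$ between this term and the term
$LW\log r$ of the upper bound is not addressed here.

\appendix
\section{Supplementary material}\label{supp}

\subsection{Proof of Theorem~\ref{upper}}

\begin{proof}[Proof of Lemma~\ref{patterns}]
Fix one point for each pattern. Subtract from all $p_i$ a number
$\varepsilon>0$ smaller than every positive value they take at these points.
All $N$ patterns then occur on the open set
$\Omega:=\{x:p_1(x)\cdots p_M(x)\ne0\}$. Define
\[
F:\Omega\to\R^n,\qquad F(x):=x-\sum_{i=1}^M\frac{\nabla p_i(x)}{p_i(x)}.
\]
Choose $a\in\R^n$ such that the Jacobian matrix $F'(y)$ is invertible at every
solution of $F(y)=a$. Almost every $a$ has this property, by the easy case of
Sard's lemma.\footnote{Here is the proof. The set $\Omega$ is a countable union
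of closed cubes. Cut one of them into $J^n$ equal subcubes. By Taylor's formula,
$F$ maps a subcube containing a zero of $\det F'$ to a set of diameter
$O(J^{-1})$ within distance $O(J^{-2})$ of a hyperplane, uniformly over the
subcubes. These images have total volume $O(J^nJ^{-(n-1)}J^{-2})$, which tends
to $0$.}

\emph{Each pattern gives a solution.} Let $C\subset\Omega$ be the open set on
which a given pattern occurs. The function
\[
\psi(x):=|p_1(x)\cdots p_M(x)|\,e^{-\|x-a\|^2/2}
\]
is positive on $C$, vanishes on its boundary and tends to $0$ at infinity. It
therefore attains a maximum on $C$, where $0=\nabla\ln\psi=a-F$. We obtain a set
$Y$ of $N$ distinct solutions of $F(y)=a$.

\emph{The solutions give independent functions.} Fix $y\in Y$. The polynomial
map
\[
x\mapsto\nabla p_i(x)-p_i(x)\frac{\nabla p_i(y)}{p_i(y)}
\]
has degree at most $d$ and vanishes at $y$. Expanding in powers of $x-y$, we can
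write it as $A_i(x)(x-y)$, where $A_i$ is an $n\times n$ matrix of polynomials of
degree at most $d-1$. Dividing by $p_i(x)$ and summing over $i$ gives
\[
F(x)-F(y)=B_y(x)(x-y),\qquad B_y(x):=I-\sum_{i=1}^M\frac{A_i(x)}{p_i(x)}.
\]
Since $B_y$ is continuous, this identity shows that $B_y(y)=F'(y)$, so
$\det B_y(y)\ne0$. For $x\in Y\setminus\{y\}$ it shows that $B_y(x)(x-y)=0$, so
$\det B_y(x)=0$. Hence the $N$ functions $\det B_y:\Omega\to\R$ are linearly
independent.

\emph{Counting monomials.} A determinant is a signed sum of products of $n$
entries. Every $\det B_y$ therefore lies in the span of the functions
\[
\frac{x_1^{\alpha_1}\cdots x_n^{\alpha_n}}
{p_1(x)^{\gamma_1}\cdots p_M(x)^{\gamma_M}},
\qquad \sum_j\alpha_j\le n(d-1),\quad \sum_i\gamma_i\le n,
\]
with nonnegative integer exponents. There are $\binom{nd}{n}$ choices of
$\alpha$ and $\binom{M+n}{n}$ choices of $\gamma$. This proves the first
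inequality. The second follows from $\binom{nd}{n}\le(ed)^n$ and, by the binomial
theorem,
\[
\binom{M+n}{n}\le\frac{(1+t)^{M+n}}{t^M}\le e^{M/t}(1+t)^n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $f_1,\dots,f_m$ be shattered. For $(\bw,b)\in\R^{W_L+1}$ and $\ell\le L$, let
$S_\ell$ list the signs of the $mrm_\ell$ numbers $z_{\ell,j}(g)$, over all
inputs, group elements and units. Let $S_{L+1}$ list the signs of the $m$ numbers
$h_\bw(f_i)-b$. By assumption, $(S_1,\dots,S_{L+1})$ takes at least $2^m$ values.

Prescribe $S_1,\dots,S_{\ell-1}$. On the set of parameters that produce these
signs, each evaluation of $\sigma$ in the first $\ell-1$ layers is multiplication
by a prescribed $0$ or $1$. By \eqref{unit}, the numbers whose signs form $S_\ell$
agree on this set with fixed polynomials in the parameters. Each layer raises the
degree by at most one and pooling does not raise it, so the degrees are at most
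$L$. There are $W_\ell$ variables if $\ell\le L$, and $W_L+1$ variables if
$\ell=L+1$.

Apply Lemma~\ref{patterns} with $t=12rU$ if $\ell\le L$, and with $t=12$ if
$\ell=L+1$. Since $13e<36$, the number of possibilities for $S_\ell$ is at most
\[
e^{mm_\ell/(12U)}(36LrU)^{W_\ell}\quad(\ell\le L),
\qquad\quad e^{m/12}(36L)^{W_L+1}\quad(\ell=L+1).
\]
Multiplying over $\ell$ yields
\[
2^m\le e^{m/6}\,(36LrU)^V(36L)^{W_L+1}.
\]
Here $e^{1/6}<2^{1/4}$, because $e^2<8$. Also $36^{W_L+1}\le6^{3V}$, because
$V\ge W_L\ge2$, and $L^{W_L+1}\le L^V$, because $L=1$ or $V>W_L$. Therefore
\[
2^{3m/4}\le(6^5L^2rU)^V\le(20\,rU)^{3V},
\]
where the last step uses $L\le U$ and $6^5<20^3$. Taking logarithms proves the
theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

\begin{proof}[Proof of Lemma~\ref{constant}]
Suppose that DNNs shatter $y_1,\dots,y_m$, and let $f_i$ be the constant function
with value $y_i$. By \eqref{pointwise},
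\[
h_\bw(f_i)-rb=r\big(\tilde h_\bw(y_i)-b\big).
\]
So the GCNNs with the same widths and parameters shatter $f_1,\dots,f_m$.
\end{proof}

The lemma also holds if DNNs are defined with an affine output unit. Add one
large constant to the output and to $b$; a final ReLU then changes nothing on
$y_1,\dots,y_m$.

\begin{proof}[Proof of Lemma~\ref{single}]
Let $n:=\lfloor\log_2r\rfloor$, and let $\beta_i(j)\in\{0,1\}$ be the coefficient
of $2^{i-1}$ in the binary expansion of $j\ge0$. For $i=1,\dots,n$, define
\[
u_i(g_j):=\beta_i(j)-\beta_i(j-1)-2j,\qquad j=1,\dots,r.
\]
For $s\in\{1,\dots,r\}$, the number $u_i(g_j)+2s+1$ is nonnegative if $j\le s$
and nonpositive if $j>s$. Hence
\begin{equation}\label{telescope}
\sum_{j=1}^r\sigma\big(u_i(g_j)+2s+1\big)
=\sum_{j=1}^s\big(2(s-j)+1+\beta_i(j)-\beta_i(j-1)\big)=s^2+\beta_i(s).
\end{equation}
For $1\le a\le q$ and $1\le i\le n$, let the input $f_{a,i}$ equal $u_i$ in
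channel $2a-1$, the constant $1$ in channel $2a$, and $0$ in all other channels.

Take any labeling of these $qn$ inputs. The numbers $1,\dots,r$ contain every
residue modulo $2^n$. So for each $a$ there is an $s_a\in\{1,\dots,r\}$ such that
$\beta_i(s_a)=1$ exactly when $f_{a,i}$ has label $1$. Give the unit bias $0$,
weight $1/s_a^2$ on channel $2a-1$, and weight $(2s_a+1)/s_a^2$ on channel $2a$.
By \eqref{telescope} and the positive homogeneity of $\sigma$,
\[
h_\bw(f_{a,i})=1+\beta_i(s_a)/s_a^2 .
\]
Thus $\sign(h_\bw-1)$ realizes the labeling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
The first term is Lemma~\ref{constant}. For the second, apply Lemma~\ref{single}
with $q=\lfloor(W-1)/2\rfloor\ge W/4$. The network has one layer and $2q+1\le W$
parameters, and $\lfloor\log_2r\rfloor\ge\frac12\log_2r$ for every positive
integer $r$.
\end{proof}

\end{document}
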